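# A HISTOGRAM PROOF OF THE CENTRAL LIMIT THEOREM AND THE BOOTSTRAP FOR RANDOMLY TRIMMED MEANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Chen and Giné that randomly trimmed and Winsorized means are asymptotically normal and bootstrap almost surely. The trimming levels are assumed asymptotically linear, and the limiting interval is assumed to have positive mass and a continuous density near its endpoints. For the bootstrap, the levels must also be strongly consistent and asymptotically linear under resampling. Empirical process theory is replaced by one elementary fact: sampling preserves the convergence of histograms. The same fact verifies the conditions on the levels for Hampel's and the box plot means, under the usual local conditions on the density.

*Key words and phrases*: Randomly trimmed means, median absolute deviation, bootstrap, histogram.

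## 1. Introduction

A common way to protect an average from outliers is to compute two levels $a_n\le b_n$ from the data, and then either discard the observations outside $[a_n,b_n]$ or move them to the nearer level. This gives a randomly trimmed or a randomly Winsorized mean. The levels may be sample quantiles or, as in Hampel (1985), the median plus and minus a multiple of the median absolute deviation (MAD). The limit theory is harder than for an ordinary mean because the empirical distribution function must be evaluated at random points.

Shorack (1974) treated symmetric distributions, and Kim (1992) treated metrically trimmed means by the delta method. Chen and Giné (2004) proved asymptotic normality and the almost sure bootstrap for general asymptotically linear levels, assuming a continuous density near the limiting levels and, for the bootstrap, some further conditions (their Theorems 4.1, 4.2 and 5.1). They then checked the conditions for Hampel's and the box plot means. Their proof uses asymptotic equicontinuity for Donsker classes, an almost sure oscillation theorem for uniform Donsker classes, and the Giné–Zinn bootstrap theorem. Their applications also use limit theorems for the sample and bootstrap median, a bound on ties in the resample, and an auxiliary bootstrap theorem for the MAD. The delta method (van der Vaart and Wellner (1996)) likewise starts from functional limit theorems. For the bootstrap MAD, Liu, Liu and Hu (2018) obtain Bahadur representations under pointwise differentiability conditions, using separate estimates for the rate of convergence, the oscillations and the ties.

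Here we prove the central limit and bootstrap theorems of Chen and Giné without any of these tools. Consider histograms with cells of width $n^{-2/3}$. Such cells are wide enough that a sample of size $n$ estimates their masses with small relative error. They are also narrow enough that the mass of one cell is negligible on the scale $n^{-1/2}$. The first property shows that convergence of the histogram passes from the population to the sample, and from the sample to the resample. The second shows that each of the three distribution functions is linear near a trimming level, to the accuracy required. Thus the sample and the bootstrap are handled by a single computation, and no preliminary rate for the median or the MAD is needed. Apart from basic facts on weak convergence, we use only Markov's inequality, the Borel–Cantelli lemma, the strong law and Lindeberg's theorem.

The ingredients are classical. Uniform consistency of histograms is well known, and the combination of a grid, a binomial tail bound and Borel–Cantelli in quantile problems goes back to Bahadur (1966). Proving bootstrap theorems along non-random sequences of laws is the method of Bickel and Freedman (1981) and Beran (1984); Politis, Romano and Wolf (1999, Chapter 1) give an account of it. Our contribution is to take convergence of the histogram as the condition on such sequences and to derive everything from it.

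Section 2 fixes the notation and Section 3 proves the facts about histograms. Asymptotic normality is in Section 4 and the bootstrap in Section 5.

## 2. Definitions

Let $X_1,X_2,\dots$ be i.i.d. with law $P$ and c.d.f. $F$. Let $P_n$ be the empirical measure and $\nu_n=\sqrt n(P_n-P)$. We write $Q(\varphi)=\int\varphi\,dQ$. Throughout, $U$ is an open set on which $F$ has a continuous derivative $f$.

For a law $Q$ with c.d.f. $G$, and for $u\le v$, the *trimmed* and *Winsorized means* are

$$
\theta(Q;u,v)=\frac{\int_{[u,v]}x\,dQ}{Q[u,v]},\qquad
\xi(Q;u,v)=\int\big((x\wedge v)\vee u\big)\,dQ=v-\int_u^vG(t)\,dt, \tag{2.1}
$$

with $0/0=0$. Given constants $a<b$ and random levels $a_n\le b_n$, put $\theta=\theta(P;a,b)$ and $\theta_n=\theta(P_n;a_n,b_n)$, and define $\xi$ and $\xi_n$ in the same way.

For $0<p<1$ let $q_p(Q)=\inf\{x:G(x)\ge p\}$. The median is $\mu(Q)=q_{1/2}(Q)$, and the MAD $s(Q)$ is the median of $|x-\mu(Q)|$ under $Q$. When the argument is omitted, it is $P$.

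*Examples.* The levels $a,b$ and $a_n,b_n$ are the values at $P$ and $P_n$ of the following functionals.

1. *Hampel's means*: $\mu-cs$ and $\mu+cs$, with $c>0$.
2. *Box plot means*: $q_{1/4}-cR$ and $q_{3/4}+cR$, with $R=q_{3/4}-q_{1/4}$ and $c\ge0$.

## 3. Histograms

Let $\delta_n=n^{-2/3}$, and divide the line into cells $(j\delta_n,(j+1)\delta_n]$, $j\in\boldsymbol Z$. Given laws $Q_n$ with c.d.f.'s $G_n$, the *histogram* of $Q_n$ is the function $f_n$ equal to $Q_n(J)/\delta_n$ on each cell $J$. We call the sequence $(Q_n)$ *regular* if

$$
Q_n\to P\ \text{ weakly},\qquad f_n\to f\ \text{ uniformly on compact subsets of }U.
$$

The constant sequence $Q_n=P$ is regular, by the mean value theorem and the local uniform continuity of $f$.

For a non-random sequence $(Q_n)$, let $\hat Q_n$ be the empirical measure of $n$ independent draws from $Q_n$. The samples for different $n$ are defined on one probability space and may be dependent. Let $\hat G_n$ and $\hat f_n$ be the c.d.f. and the histogram of $\hat Q_n$, and let $\hat\nu_n=\sqrt n(\hat Q_n-Q_n)$. Note that

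$$
E\,\hat\nu_n(\varphi)^2\le Q_n(\varphi^2). \tag{3.1}
$$

LEMMA 3.1. *If $(Q_n)$ is non-random and regular, then $(\hat Q_n)$ is almost surely regular.*

PROOF. Suppose $Q_n(A)\le m$. The binomial variable $N=n\hat Q_n(A)$ satisfies

$$
Ee^{\lambda(N-EN)}\le e^{nm(e^\lambda-1-\lambda)}\le e^{nm\lambda^2},\qquad|\lambda|\le1.
$$

Markov's inequality with $\lambda=\pm\varepsilon$, $0<\varepsilon\le1$, gives

$$
\Pr\{|\hat Q_n(A)-Q_n(A)|\ge2\varepsilon m\}\le2e^{-\varepsilon^2nm}. \tag{3.2}
$$

Take $m=1$ and $A=(-\infty,x]$. By Borel–Cantelli, almost surely $\hat G_n(x)-G_n(x)\to0$ for all rational $x$. Hence $\hat Q_n\to P$ weakly a.s.

Next, a compact set $K\subset U$ meets $O(n^{2/3})$ cells. By regularity there is a constant $C>0$ such that, for large $n$, each of them has $Q_n$-mass at most $m=C\delta_n$. So (3.2) gives

$$
\Pr\Big\{\sup_K|\hat f_n-f_n|\ge2\varepsilon C\Big\}=O\big(n^{2/3}e^{-\varepsilon^2Cn^{1/3}}\big),
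$$

which is summable. Apply Borel–Cantelli to rational $\varepsilon$ and to a sequence of compact sets exhausting $U$. □

LEMMA 3.2. *Let $(Q_n)$ be a possibly random sequence that is almost surely regular. Let $z\in U$, and let $x_n\to z$ and $y_n\to z$ in probability. Then*

$$
G_n(y_n)-G_n(x_n)=(f(z)+o_P(1))(y_n-x_n)+o_P(n^{-1/2}). \tag{3.3}
$$

*Either value of $G_n$ may be replaced by the left limit. In particular, $Q_n\{x_n\}=o_P(n^{-1/2})$, and $G_n(x_n)\to F(z)$ in probability.*

When nothing is random, $o_P$ is simply $o$.

PROOF. The numbers $G_n(x)$, $G_n(x-)$ and $\int_{-\infty}^xf_n$ all lie between the values of $G_n$ at the ends of the cell containing $x$. They therefore differ by at most $\delta_nf_n(x)$. Consequently, with or without left limits,

$$
\Big|G_n(y_n)-G_n(x_n)-\int_{x_n}^{y_n}f_n\Big|\le\delta_n\big(f_n(x_n)+f_n(y_n)\big).
$$

Since $f_n\to f$ uniformly near $z$ and $f$ is continuous there, $f_n=f(z)+o_P(1)$ uniformly on the closed interval between $x_n$ and $y_n$. As $\delta_n=o(n^{-1/2})$, this proves (3.3). For the last two assertions, take $y_n=x_n$ and $y_n=z$ respectively. □

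LEMMA 3.3. *Let $(Q_n)$ be non-random and regular, and let $S\subset U$ be finite. Let $\varphi_n,\varphi$ be non-random, uniformly bounded Borel functions, with $\varphi$ continuous off $S$ and $\varphi_n\to\varphi$ uniformly outside each neighborhood of $S$. Then $Q_n(\varphi_n)\to P(\varphi)$ and $\hat\nu_n(\varphi_n)=\hat\nu_n(\varphi)+o_P(1)$.*

PROOF. The set $S$ has closed neighborhoods $V$ of arbitrarily small $P$-mass, and $\limsup Q_n(V)\le P(V)$. Hence $Q_n((\varphi_n-\varphi)^2)\to0$. The first claim follows because $Q_n(\varphi)\to P(\varphi)$, and the second follows from (3.1). □

## 4. Limit distributions

### 4.1 *General trimmed and Winsorized means*

We use two conditions.

(D) $a,b\in U$, $a<b$ and $P[a,b]>0$.

(L) For some $h_1,h_2\in L^2(P)$,

$$
\sqrt n(a_n-a)=\nu_n(h_1)+o_P(1),\qquad\sqrt n(b_n-b)=\nu_n(h_2)+o_P(1).
$$

Condition (L) is that of Chen and Giné. Their conditions (D.1) and (D.2) say that $a,b\in U$ and $f(a)+f(b)>0$, so they imply (D). Define

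$$
g(x)=\frac{(x-\theta)I_{[a,b]}(x)+(b-\theta)f(b)h_2(x)-(a-\theta)f(a)h_1(x)}{P[a,b]}, \tag{4.1}
$$

$$
w(x)=\big((x\wedge b)\vee a\big)+F(a)h_1(x)+(1-F(b))h_2(x). \tag{4.2}
$$

These are the functions $g$ and $w$ of their Theorems 4.1 and 4.2. The next proposition serves for both the sample and the bootstrap.

PROPOSITION 4.1. *Assume* (D). *Let $(Q_n)$ be non-random and regular, with $\sup_nQ_n(h_1^2+h_2^2)<\infty$. Let $u_n\le v_n$ be constants with $u_n\to a$ and $v_n\to b$. Let $\hat u_n\le\hat v_n$ be random variables such that*

$$
\sqrt n(\hat u_n-u_n)=\hat\nu_n(h_1)+o_P(1),\qquad\sqrt n(\hat v_n-v_n)=\hat\nu_n(h_2)+o_P(1). \tag{4.3}
$$

*Then*

$$
\sqrt n\big(\theta(\hat Q_n;\hat u_n,\hat v_n)-\theta(Q_n;u_n,v_n)\big)=\hat\nu_n(g)+o_P(1), \tag{4.4}
$$

$$
\sqrt n\big(\xi(\hat Q_n;\hat u_n,\hat v_n)-\xi(Q_n;u_n,v_n)\big)=\hat\nu_n(w)+o_P(1). \tag{4.5}
$$

PROOF. By (3.1), the quantities in (4.3) are $O_P(1)$. By Lemma 3.1, we may apply Lemma 3.2 to $(\hat Q_n)$.

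Put $t_n=\theta(Q_n;u_n,v_n)$. Lemma 3.3, applied to the numerator and the denominator, gives $t_n\to\theta$. The function $\varphi_n(x)=(x-t_n)I_{[u_n,v_n]}(x)$ has $Q_n(\varphi_n)=0$, so

$$
\begin{aligned}
\sqrt n\,\hat Q_n[\hat u_n,\hat v_n]\,\big(\theta(\hat Q_n;\hat u_n,\hat v_n)-t_n\big)
=\hat\nu_n(\varphi_n)&+\sqrt n\int(x-t_n)\big(I_{x\le\hat v_n}-I_{x\le v_n}\big)\,d\hat Q_n\\
&-\sqrt n\int(x-t_n)\big(I_{x<\hat u_n}-I_{x<u_n}\big)\,d\hat Q_n.
\end{aligned}
$$

By Lemma 3.3, $\hat\nu_n(\varphi_n)=\hat\nu_n((x-\theta)I_{[a,b]})+o_P(1)$. In the first integral the difference of indicators has constant sign, and $x-t_n=b-\theta+o_P(1)$ uniformly on its support. By (3.3) and (4.3), that term equals

$$
(b-\theta+o_P(1))\sqrt n\big(\hat G_n(\hat v_n)-\hat G_n(v_n)\big)=(b-\theta)f(b)\,\hat\nu_n(h_2)+o_P(1).
$$

The same computation with left limits shows that the last term is $-(a-\theta)f(a)\hat\nu_n(h_1)+o_P(1)$. Since $\hat Q_n[\hat u_n,\hat v_n]\to P[a,b]>0$ in probability by Lemma 3.2, division gives (4.4).

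By (2.1), the left side of (4.5) equals

$$
\hat\nu_n\big((x\wedge v_n)\vee u_n\big)+\sqrt n\int_{u_n}^{\hat u_n}\hat G_n(t)\,dt+\sqrt n\int_{v_n}^{\hat v_n}\big(1-\hat G_n(t)\big)\,dt.
$$

Apply Lemma 3.3 to the first term. By Lemma 3.2 and monotonicity, the two integrands are uniformly $F(a)+o_P(1)$ and $1-F(b)+o_P(1)$. Now (4.3) gives (4.5). □

THEOREM 4.1. *Under* (D) *and* (L),

$$
\sqrt n(\theta_n-\theta)\to N(0,\mathrm{Var}_P\,g),\qquad\sqrt n(\xi_n-\xi)\to N(0,\mathrm{Var}_P\,w)
$$

*in distribution.*

PROOF. In Proposition 4.1 take $Q_n=P$, $\hat Q_n=P_n$, $(u_n,v_n)=(a,b)$ and $(\hat u_n,\hat v_n)=(a_n,b_n)$. Then apply the central limit theorem to $\nu_n(g)$ and $\nu_n(w)$. □

### 4.2 *Hampel's trimmed and Winsorized means*

Say that a functional $T$ has *linear part* $h$, where $h$ is a bounded Borel function, if for every non-random regular sequence $(Q_n)$,

$$
T(Q_n)\to T(P)\qquad\text{and}\qquad\sqrt n\big(T(\hat Q_n)-T(Q_n)\big)=\hat\nu_n(h)+o_P(1).
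$$

This property is preserved by linear combinations. Taking $Q_n=P$ shows that levels with linear parts satisfy (L).

LEMMA 4.1. a) *If $q_p\in U$ and $f(q_p)>0$, then the $p$-quantile has linear part $k_p=-I_{(-\infty,q_p]}/f(q_p)$.*

b) *Suppose that $\mu,\mu\pm s\in U$, $f(\mu)>0$ and $D:=f(\mu+s)+f(\mu-s)>0$. Put $\Delta=f(\mu+s)-f(\mu-s)$. Then the MAD has linear part*

$$
k=-\big(I_{(\mu-s,\mu+s]}+\Delta\,k_{1/2}\big)/D.
$$

PROOF. Let $(Q_n)$ be non-random and regular. Suppose that $z\in U$, that constants $x_n$ tend to $z$, and that $\hat x_n\to z$ in probability. Add and subtract $\hat G_n(x_n)$, and use Lemmas 3.1–3.3, to get

$$
\sqrt n\big(\hat G_n(\hat x_n)-G_n(x_n)\big)=\hat\nu_n(-\infty,z]+(f(z)+o_P(1))\sqrt n(\hat x_n-x_n)+o_P(1). \tag{4.6}
$$

a) Let $x_n=q_p(Q_n)$. We have $F(q_p-\varepsilon)<p<F(q_p+\varepsilon)$ for all $\varepsilon>0$, so weak convergence gives $x_n\to q_p$. Since $G_n(x_n-)\le p\le G_n(x_n)$, Lemma 3.2 gives $G_n(x_n)=p+o(n^{-1/2})$. By Lemma 3.1, the same two conclusions hold almost surely for $\hat x_n=q_p(\hat Q_n)$ and $\hat G_n$. Hence the left side of (4.6), with $z=q_p$, is $o_P(1)$. As $\hat\nu_n(-\infty,q_p]=O_P(1)$ and $f(q_p)>0$, solving for $\sqrt n(\hat x_n-x_n)$ proves a).

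b) Let $m_n,r_n$ be the median and the MAD of $Q_n$, and $\hat m_n,\hat r_n$ those of $\hat Q_n$. Note that $s>0$, because $P\{\mu\}=0$. The function $H(t)=P[\mu-t,\mu+t]$ satisfies $H(s)=1/2$ and $H'(s)=D>0$. By a) and Lemma 3.2, $Q_n[m_n-t,m_n+t]\to H(t)$ for all $t$ near $s$. Therefore $r_n\to s$.

The open interval with endpoints $m_n\pm r_n$ has $Q_n$-mass at most $1/2$, and the closed one has mass at least $1/2$. So Lemma 3.2 gives

$$
G_n(m_n+r_n)-G_n(m_n-r_n)=\tfrac12+o(n^{-1/2}).
$$

By Lemma 3.1, these conclusions also hold almost surely with hats. Write (4.6) for $x_n=m_n\pm r_n$ and $\hat x_n=\hat m_n\pm\hat r_n$, and subtract:

$$
o_P(1)=\hat\nu_n(\mu-s,\mu+s]+(\Delta+o_P(1))\sqrt n(\hat m_n-m_n)+(D+o_P(1))\sqrt n(\hat r_n-r_n).
$$

Substitute a) for the median and solve for $\sqrt n(\hat r_n-r_n)$. □

Since $s>0$, Lemma 4.1 and Theorem 4.1 give the following.

THEOREM 4.2. *Let $c>0$. Assume that $\mu,\ \mu\pm s,\ \mu\pm cs\in U$, and that $f(\mu)$, $f(\mu+s)+f(\mu-s)$ and $P[\mu-cs,\mu+cs]$ are positive. Then Hampel's means satisfy the conclusions of Theorem 4.1, with*

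$$
h_1=k_{1/2}-ck,\qquad h_2=k_{1/2}+ck.
$$

### 4.3 *Box plot trimmed and Winsorized means*

Here $P[a,b]\ge1/2$, and only part a) of Lemma 4.1 is needed.

THEOREM 4.3. *Let $c\ge0$. Assume that $q_{1/4}$, $q_{3/4}$, $q_{1/4}-cR$ and $q_{3/4}+cR$ lie in $U$, and that $f$ is positive at both quartiles. Then the box plot means satisfy the conclusions of Theorem 4.1, with*

$$
h_1=(1+c)k_{1/4}-ck_{3/4},\qquad h_2=(1+c)k_{3/4}-ck_{1/4}.
$$

*Remark.* Suppose that $P$ is symmetric about $0$, and put $q=q_{3/4}$ and $\kappa=bf(b)/f(q)$. Up to an additive constant, the numerator of (4.1) is $xI_{[-b,b]}+\kappa(I_{(q,\infty)}-I_{(-\infty,-q]})$. Hence

$$
\mathrm{Var}_P\,g=\frac1{(2F(b)-1)^2}\Big(\int_{-b}^bx^2\,dF+\frac{\kappa^2}2+4\kappa\int_q^bx\,dF\Big).
$$

For $c=0$ this is the classical variance of the 25% trimmed mean. The corresponding display in Theorem 4.4 of Chen and Giné (2004) has coefficients $1$ and $8$ in place of $1/2$ and $4$. Their general formula is not affected.

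## 5. Bootstrap

Let $P_n^b$ be the empirical measure of $n$ draws with replacement from $X_1,\dots,X_n$, and let $\nu_n^b=\sqrt n(P_n^b-P_n)$. Given bootstrap levels $a_n^b\le b_n^b$, set $\theta_n^b=\theta(P_n^b;a_n^b,b_n^b)$ and $\xi_n^b=\xi(P_n^b;a_n^b,b_n^b)$. The symbol $o_{P_b}(1)$ denotes convergence to zero in conditional probability given the data. The condition on the levels is now:

(Lb) For some $h_1,h_2\in L^2(P)$, almost surely $a_n\to a$, $b_n\to b$, and

$$
\sqrt n(a_n^b-a_n)=\nu_n^b(h_1)+o_{P_b}(1),\qquad\sqrt n(b_n^b-b_n)=\nu_n^b(h_2)+o_{P_b}(1).
$$

We need the bootstrap central limit theorem for a single mean (Bickel and Freedman (1981)). We include its proof.

LEMMA 5.1. *If $\varphi\in L^2(P)$, then almost surely the conditional law of $\nu_n^b(\varphi)$ converges to $N(0,\mathrm{Var}_P\,\varphi)$.*

PROOF. By the strong law, almost surely the $P_n$-means of $\varphi$, $\varphi^2$ and all the functions $\varphi^2I_{|\varphi|>M}$, $M\in\boldsymbol N$, converge to their $P$-means. So the conditional variance of $\nu_n^b(\varphi)$ tends to $\mathrm{Var}_P\,\varphi$, which settles the case of zero variance. For $\varepsilon>0$, $M>|P(\varphi)|$ and all large $n$,

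$$
P_n\Big((\varphi-P_n(\varphi))^2I_{|\varphi-P_n(\varphi)|>\varepsilon\sqrt n}\Big)\le4P_n\big(\varphi^2I_{|\varphi|>M}\big).
$$

Letting $n\to\infty$ and then $M\to\infty$ verifies Lindeberg's condition. □

THEOREM 5.1. *Assume* (D) *and* (Lb). *Then, almost surely, the conditional laws of $\sqrt n(\theta_n^b-\theta_n)$ and $\sqrt n(\xi_n^b-\xi_n)$ converge to $N(0,\mathrm{Var}_P\,g)$ and $N(0,\mathrm{Var}_P\,w)$ respectively.*

PROOF. Almost every data sequence has the following properties:

- $(P_n)$ is regular, by Lemma 3.1 with $Q_n=P$;
- $P_n(h_1^2+h_2^2)$ is bounded, by the strong law;
- the assertions of (Lb) hold;
- the conclusion of Lemma 5.1 holds for $g$ and $w$.

Fix such a sequence. Then $Q_n=P_n$ is a non-random regular sequence. Realize the resamples on a product space, so that $\hat Q_n=P_n^b$. Proposition 4.1, with $(u_n,v_n)=(a_n,b_n)$ and $(\hat u_n,\hat v_n)=(a_n^b,b_n^b)$, gives

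$$
\sqrt n(\theta_n^b-\theta_n)=\nu_n^b(g)+o_{P_b}(1),\qquad\sqrt n(\xi_n^b-\xi_n)=\nu_n^b(w)+o_{P_b}(1).
$$

The last property completes the proof. □

Chen and Giné assume in addition that $P$ has a density on the whole line, that the set where it is positive is open and contains $a$ and $b$, and that the density is continuous on that set. Taking this set as $U$ shows that their Theorem 5.1 is contained in the one above.

The examples need no further work.

THEOREM 5.2. *Under the hypotheses of Theorem 4.2 for Hampel's means, or of Theorem 4.3 for the box plot means, let the bootstrap levels be the same functionals evaluated at $P_n^b$. Then, almost surely, the conditional laws of $\sqrt n(\theta_n^b-\theta_n)$ and $\sqrt n(\xi_n^b-\xi_n)$ converge to the normal limits of $\sqrt n(\theta_n-\theta)$ and $\sqrt n(\xi_n-\xi)$ respectively.*

PROOF. By Lemma 4.1, the levels have linear parts $h_1$ and $h_2$. For almost every data sequence $(P_n)$ is regular, and the definition of linear part with $Q_n=P_n$ is then exactly (Lb). Apply Theorem 5.1. □
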